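# Which Rankings Can Noise Produce in Linear Social Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadwick, Kahng, and Seow exhibited a profile in linear social choice on which noise in the voters' weights reverses the output of Borda and of all pairwise-majority consistent (PMC) rules. We determine, for *every* true profile, exactly which rankings noise can produce. For Borda, the only obstacle is a set of alternatives that all voters rank on top. If there is none, all $m!$ rankings can be produced. The possible majority rankings are the linear extensions of the Pareto order. A scoring rule that is not symmetric under reversal can be driven to any ranking, even when all voters are identical. We also give a single two-feature instance that completely reverses all scoring rules and all PMC rules at once. Finally, we show that $\Theta(\sqrt{n\log n})$ dissenters among $n$ voters are necessary and sufficient to reverse the Borda or majority ranking with high probability.

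**Keywords:** Computational Social Choice · Scoring Rules · Noisy Preferences

## 1 Introduction

In linear social choice (Ge et al., 2024), alternatives are points in a feature space and each voter ranks them by a linear utility function. The model describes virtual democracy, where learned models vote on behalf of people (Kahng et al., 2019). It also describes learning from human feedback, where Bradley–Terry reward fitting aggregates preferences by the Borda count (Siththaranjan et al., 2024). When voters' weights must be estimated, the voting rule sees only perturbed preferences.

Chadwick, Kahng, and Seow (2026), henceforth CKS, showed that this perturbation can be very harmful. Their main theorem gives an instance on which, with high probability, the noisy Borda and PMC rankings are the reverse of the true ones. Their electorate is special: it consists of two blocs with opposite rankings. This raises two questions. *Given arbitrary true rankings, which outcomes can noise produce?* And *how much disagreement does a complete reversal require?*

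### 1.1 Related Work

The closest work is that of CKS. Besides the reversal above (their Theorem 1), they show that each positional scoring rule has an instance on which noise changes the outcome (their Corollary 1). We borrow their device of combining nearly indifferent voters, whom noise randomizes, with emphatic voters, whom it does not affect.

For noise applied directly to rankings, Caragiannis et al. (2016) study the recovery of a ground truth, and Kahng et al. (2019) prove a robustness guarantee for Borda that fails for PMC rules. Alipour and Goyal (2026) bound welfare loss under Plackett–Luce noise. Ge et al. (2024) and Hollender and Kraiczy (2026) study Pareto violations that arise from fitting a linear reward. Here the output ranking is unrestricted, and the violations arise from noise.

Evans et al. (2019) show that unequal variances bias the probability of ranking first in Thurstonian models. A related effect drives our Theorem 1(c). The symmetry condition on score vectors that divides our classification comes from the study of reversal bias by Saari and Barney (2003). The aim of listing all possible outcomes follows McGarvey (1953) and Saari (1989). They are free to choose the profile, whereas our true profile is prescribed.

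### 1.2 Our Contributions

We strengthen the main theorem of CKS in three ways. First, Theorem 1 replaces their example by a necessary and sufficient condition, valid for every true profile and every target ranking. It covers the majority ranking, all strictly decreasing scoring rules, and all scoring rules that lack reversal symmetry. Second, Theorem 2 extends complete reversal to all scoring rules simultaneously, with the same numbers of alternatives and features as CKS. It therefore implies both their Theorem 1 and their Corollary 1. Third, Theorem 3 finds the largest possible reversal probability as a function of the number of dissenters, up to a vanishing error.

## 2 Model and Notation

Let $A$ be a set of $m\ge2$ alternatives and $M\in[0,1]^{m\times k}$ a feature matrix. A voter with weights $\beta\in\mathbb R^k$ has utility vector $M\beta\in\mathbb R^A$, which we assume has distinct entries. Her true ranking lists the alternatives by decreasing utility. We write $\rho_\sigma(a)$ for the position of $a$ in a ranking $\sigma$, and $\bar\sigma$ for the reverse of $\sigma$. The Kendall tau distance counts the pairs on which two rankings disagree. For $z\in\mathbb R^A$ and $S\subseteq A$, let $z(S)=\sum_{a\in S}z_a$.

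**Noise Model.** A voter's noisy ranking is induced by $M(\beta+\epsilon)$. All coordinates of all voters' noise vectors $\epsilon$ are drawn independently from a fixed distribution $X$ that is symmetric about zero, has no atoms, and has finite variance. This includes the continuous bounded and sub-Gaussian noise treated by CKS. The true and noisy lists of rankings are $\sigma^*$ and $\hat\sigma$. A nonzero linear combination of independent atomless variables is atomless, so noisy utilities are almost surely distinct.

**Voting Rules.** A scoring rule $s$ gives $s_r$ points for position $r$, where $s_1\ge\dots\ge s_m$ and $s_1>s_m$, and it orders alternatives by total score. We normalize $\sum_r s_r=0$ and put $\delta_r=s_r-s_{r+1}$. Borda has $\delta_r=1$ for all $r$. We write $\mathrm{Maj}=\tau$ if a strict majority supports each pairwise comparison of $\tau$. A PMC rule is one that returns $\tau$ whenever $\mathrm{Maj}=\tau$. Throughout, a ranking counts as an outcome only if it is obtained without tie-breaking.

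**Definition 1 (Self-duality).** *A scoring rule is self-dual if $s_{m+1-r}=-s_r$ for all $r$, or equivalently if $\delta_r=\delta_{m-r}$ for all $r$.*

Borda is self-dual. For $m\ge3$, plurality, veto, and the harmonic rule are not.

**Profiles and Instances.** A *profile* $P$ is a probability distribution over rankings. Its support is $R$, and $T=|R|$. An *instance* consists of a feature matrix and finitely many weight vectors, with positive masses summing to one. The true rankings of these vectors define its true profile. In the corresponding $n$-voter electorate, a vector of mass $\mu$ is held by $\mu n+O(1)$ voters. The instance itself does not depend on $n$.

**Definition 2 (Unanimous pairs and top sets).** *A pair $a\succ b$ is unanimous if it holds in every ranking in $R$. A nonempty set $S\subsetneq A$ is a unanimous top set if every ranking in $R$ places all of $S$ above all of $A\setminus S$.*

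**Definition 3 (Reachability).** *A ranking $\tau$ is reachable from $P$ under $f$ if some instance with true profile $P$ satisfies $\Pr[f(\hat\sigma)=\tau]\to1$ as $n\to\infty$.*

## 3 Theoretical Results

We first characterize the reachable rankings and then turn to complete reversals. Full proofs of the three theorems are in Section 5.

### 3.1 Reachable Rankings

**Theorem 1.** *Let $P$ be any profile and $\tau$ any ranking.*

- ***(a)** Under Borda, and under every strictly decreasing self-dual scoring rule, $\tau$ is reachable from $P$ if and only if some $z\in\mathbb R^A$ is strictly decreasing along $\tau$ and satisfies*
$$z(A)=0\quad\text{and}\quad z(S)>0\ \text{ for every unanimous top set }S.\tag{1}$$
- ***(b)** Under $\mathrm{Maj}$, $\tau$ is reachable from $P$ if and only if it agrees with every unanimous pair.*
- ***(c)** Under every scoring rule that is not self-dual, $\tau$ is reachable from $P$.*

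*Each reachable ranking can be produced with probability $1-e^{-\Omega(n)}$. In (a) and (b), any $k\ge\min\{T+1,m-1\}$ suffices. In (c), any $k\ge\min\{T+2,m-1\}$ suffices if the support of $X$ contains an interval.*

*If the condition in (a) or (b) fails, then $\tau$ has probability at most $1/2$ for every $n$, every $M$, and all weights whose true rankings lie in $R$.*

*Proof sketch.* For necessity, compare each noisy ranking with the ranking induced by noise alone. The latter is symmetric under reversal, and adding true utilities can only help a unanimous top set.

For sufficiency in (a) and (b), we use one noisy feature whose values lie on widely separated scales. The length of a voter's weight vector then determines which of her comparisons survive the noise. This gives a triangular system that controls the majority margins in (b). In (a), it controls the scores within each layer between consecutive unanimous top sets, and a fixed-point argument sets the total scores of the layers.

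For (c), we place the alternatives at the vertices of a generic convex polygon. Noise alone then gives them distinct expected scores.

The theorem identifies the profiles on which the reversal found by CKS is possible.

**Corollary 1.** *Suppose the outcome on $P$ itself is $\sigma$. Then $\bar\sigma$ is reachable in case (a) if and only if $P$ has no unanimous top set, in case (b) if and only if $P$ has no unanimous pair, and always in case (c). In each case, if $\bar\sigma$ is reachable, then so are all $m!$ rankings.*

*Proof.* In case (a), a unanimous top set $S$ comes first in $\sigma$ and hence last in $\bar\sigma$. Every zero-sum $z$ that strictly decreases along $\bar\sigma$ then has $z(S)<0$. In case (b), $\bar\sigma$ disagrees with every unanimous pair. Without such sets or pairs, the conditions of Theorem 1 hold for every $\tau$. ∎

Two independent uniformly random rankings share a top set with probability at most $\sum_{j=1}^{m-1}\binom mj^{-1}=O(1/m)$. So for almost every pair of rankings, any profile containing both can be driven to any Borda outcome. Even perfect agreement offers little protection.

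**Corollary 2.** *Suppose all voters have true ranking $\sigma$. The largest Kendall tau distance from $\sigma$ to a reachable Borda ranking is exactly $\binom{m-1}{2}$. It is attained with two features and identical weight vectors.*

*Proof.* Let $\sigma$ be $a_1\succ\dots\succ a_m$. Condition (1) forces $z_{a_1}>0>z_{a_m}$. A reachable ranking therefore keeps $a_1\succ a_m$, and for every other $a$ it keeps $a_1\succ a$ or $a\succ a_m$. Its distance from $\sigma$ is at most $\binom m2-(m-1)=\binom{m-1}2$.

The ranking $a_1\succ a_m\succ\dots\succ a_2$ attains this bound, and it satisfies (1) with a small perturbation of $z=(m-1,-1,\dots,-1)$. For $T=1$, the construction for Theorem 1(a) uses a single weight vector. ∎

### 3.2 Complete Reversals

The instances in Theorem 1 depend on the rule. If we may choose the true profile, one instance defeats all the rules together.

**Theorem 2.** *For all $m\ge2$ and $k\ge2$, there are an instance and a ranking $\sigma$ with the following property. With probability $1-e^{-\Omega(n)}$, we have $f(\sigma^*)=\sigma$ and $f(\hat\sigma)=\bar\sigma$ simultaneously for all scoring rules $f$ and all PMC rules $f$.*

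Corollary 2 shows that reversing Borda requires some dissent. To measure how much, we let features and weights depend on $n$. Fix $m$, $k$, and $\sigma$. Let $r_f(n,d)$ be the supremum of $\Pr[f(\hat\sigma)=\bar\sigma]$ over all $M$ and all $n$-voter electorates in which at least $n-d$ voters have true ranking $\sigma$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *For $f\in\{\mathrm{Borda},\mathrm{Maj}\}$, uniformly in $0\le d<n/2$,*
$$r_f(n,d)=\Phi(d/\sqrt n)+O(n^{-1/3}).$$
*In particular, reversal with probability $1-n^{-\Omega(1)}$ is possible if and only if $d=\Omega(\sqrt{n\log n})$.*

## 4 Discussion

In the worst case over features and weights, only unanimous information constrains the noisy outcome. The majority ranking retains unanimous pairs. Borda retains only the fact that each unanimous top set scores above average. Scoring rules that are not self-dual retain nothing. In particular, every ranking reachable under $\mathrm{Maj}$ is reachable under Borda, in contrast to the advantage that Borda has in the model of Kahng et al. (2019).

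**Limitations:** Theorem 1 fixes the true rankings but chooses features and weights adversarially, often on very different scales. Part (b) says nothing about what a PMC rule does when the noisy majority relation has a cycle. For self-dual score vectors with repeated entries, we prove that (1) is necessary and that complete reversals occur (Theorem 2), but we leave open whether (1) is sufficient.

## 5 Technical Appendix

### 5.1 Auxiliary Lemmas

Adding a constant to a column of $M$, multiplying $M$ by a positive constant, and appending zero columns change no true or noisy ranking. We may therefore use arbitrary real features, and a construction with $k$ features also works with more.

The *margin* of $a$ over $b$ in a random ranking is $\Pr[a\succ b]-\Pr[b\succ a]$. A voter's *null ranking* is the ranking induced by $M\epsilon$ alone. Replacing $\epsilon$ by $-\epsilon$ reverses it. Hence its margins are zero, and under a self-dual rule its score vector is distributed symmetrically about zero.

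**Lemma 1.** *Let $v$ and $u+v$ each have distinct entries, and suppose $\min_S u>\max_{A\setminus S}u$. Let $\Delta$ be the total score of $S$ in the ranking by $u+v$, minus its total score in the ranking by $v$. If these rankings agree on all pairs in $S\times(A\setminus S)$, then $\Delta=0$. Otherwise $\Delta\ge\min_r\delta_r\ge0$.*

*Proof.* Shift $u$ so that it is positive on $S$ and negative elsewhere. Adding $u$ raises the $j$th largest value in $S$ and lowers every value outside $S$. So for each $j$, the $j$th best position held by $S$ weakly improves. Pairs in $S\times(A\setminus S)$ can change only in favor of $S$, and the sum of the positions held by $S$ falls by exactly the number of changed pairs. Both claims follow. ∎

The next lemma lets us design the noise separately from the true utilities. Fix *noise features* $x^1,\dots,x^\ell\in\mathbb R^A$ such that no two alternatives agree on all of them. For each $\sigma\in R$, fix a vector $u^\sigma$ that induces $\sigma$. For $\lambda\ge0$, the *ideal voter* $(\sigma,\lambda)$ ranks by
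$$\lambda u^\sigma+\sum_{j=1}^\ell\epsilon_jx^j.$$

**Lemma 2.** *Take finitely many ideal voters with masses, where those labeled $\sigma$ have total mass $P(\sigma)$. If their aggregate expected scores strictly decrease along $\tau$, then $\tau$ is reachable under the scoring rule. If their aggregate margins are positive on every pair of $\tau$, then $\tau$ is reachable under $\mathrm{Maj}$.*

*The failure probability is $e^{-\Omega(n)}$, and $T+\ell$ features suffice. If $\mathbf 1,x^1,\dots,x^\ell$ are linearly independent, then $m-1$ features also suffice. For self-dual rules and for $\mathrm{Maj}$, the masses may be arbitrary nonnegative numbers.*

*Proof.* Replace each $\lambda=0$ by a positive value small enough to preserve the strict inequalities. Choose a minimal subfamily $v^1,\dots,v^t$ of the $u^\sigma$ such that every $u^\sigma$ lies in the span of $\mathbf 1$, the $x^j$, and the $v^j$. Then $t\le T$, and in the independent case $\ell+t\le m-1$.

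Let $M$ have columns $x^1,\dots,x^\ell,\eta v^1,\dots,\eta v^t$, where $\eta>0$. For each ideal voter, choose $\beta$ so that $M\beta$ equals $\lambda u^\sigma$ up to an additive constant. The true profile is $P$. Up to that constant, the noisy utilities differ from the ideal ones by $\eta\sum_j\epsilon_{\ell+j}v^j$. As $\eta\to0$, the noisy rankings converge almost surely to the ideal rankings, so the strict inequalities hold for some fixed $\eta$. In the $n$-voter electorate, each required score gap or vote margin is then a sum of independent bounded variables with total mean $\Omega(n)$. Hoeffding's inequality and a union bound give the probability estimate.

For the last claim, scale the masses by a common positive factor so that those labeled $\sigma$ total at most $P(\sigma)$. Give the remaining mass to the voters $(\sigma,0)$, whose expected scores and margins vanish. ∎

Call $B\subseteq A$ *unsplittable* if it has no partition into nonempty sets $U$ and $D$ such that every ranking in $R$ places $U$ above $D$.

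**Lemma 3.** *If $B$ is unsplittable and $|B|\ge2$, then there is $c\in B$ such that $c$ is first within $B$ in some but not all rankings in $R$, and $B\setminus\{c\}$ is unsplittable.*

*Proof.* No alternative is first within $B$ in all rankings. So there are distinct $c$ and $c'$ that are each first in some ranking. Suppose $B\setminus\{c\}$ splits as $(U,D)$ and $B\setminus\{c'\}$ splits as $(U',D')$. Then $c'\in U$ and $c\in U'$. In any fixed ranking in $R$, both $D$ and $D'$ are final segments of $B\setminus\{c,c'\}$, so we may assume $D\subseteq D'$. Every ranking in $R$ now places $D$ below $U$ and below $c$. Thus $(U\cup\{c\},D)$ splits $B$, a contradiction. ∎

### 5.2 Deferred Proofs

**Proof of Theorem 1: necessity.** Suppose $a\succ b$ is unanimous. Whenever a voter's null ranking has $a\succ b$, so does her noisy ranking. By symmetry of the null rankings, a strict majority prefers $b$ to $a$ with probability at most $1/2$. This proves necessity in (b).

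Now let $s$ be self-dual, and suppose no $z$ as in (a) exists. Write $\tau$ as $c_1\succ\dots\succ c_m$, and let $H=\{z:z(A)=0\}$. Gordan's theorem states that if finitely many linear functionals cannot all be positive at once, then some nontrivial nonnegative combination of them vanishes identically. Hence there are $\kappa_S,\nu_j\ge0$, not all zero, such that
$$Y(z):=\sum_S\kappa_S\,z(S)=-\sum_{j<m}\nu_j(z_{c_j}-z_{c_{j+1}})\qquad\text{for all }z\in H.$$
Here $S$ ranges over the unanimous top sets. The Borda vector of any $\sigma\in R$ has positive sum on all these sets, so some $\nu_j$ is positive. Therefore $Y(z)<0$ whenever $z\in H$ strictly decreases along $\tau$.

Let $\hat z$ and $z^0$ be the total score vectors of the noisy and null rankings. Lemma 1 gives $Y(\hat z)\ge Y(z^0)$, and $Y(z^0)$ is symmetric about zero. So the outcome is $\tau$ with probability at most $\Pr[Y(z^0)<0]\le1/2$. ∎

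**The scales used in (a) and (b).** Both constructions use one noise feature $x$, with noise $\epsilon\sim X$. Given a bijection $h:A\to\{1,\dots,m\}$ and a large number $K$, set
$$u^\sigma_a=K^{-2\rho_\sigma(a)},\qquad y_a=K^{2m\,h(a)}.$$
Consider the ideal voter $(\sigma,K^e)$ for an odd integer $e$, and a pair $a\ne b$ with $x_a-x_b=y_a-y_b$. As $K\to\infty$, the ratio $K^e|u^\sigma_a-u^\sigma_b|/|x_a-x_b|$ equals $(1+o(1))K^{E}$, where
$$E=e-2\min\{\rho_\sigma(a),\rho_\sigma(b)\}-2m\max\{h(a),h(b)\}.\tag{2}$$
The integer $E$ is odd. With probability tending to one, the voter orders the pair as $\sigma$ does if $E>0$, and as the null ranking (by $\epsilon x$) does if $E<0$.

**Proof of Theorem 1(b): sufficiency.** Write $\tau$ as $c_1\succ\dots\succ c_m$, and take $h(c_j)=j$ and $x=y$. For each $j\ge2$ and $\sigma\in R$, give mass $(3T)^{-j}$ to the voter $(\sigma,K^e)$ with
$$e=2mj+2\rho_\sigma(c_j)-1.$$
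Fix $i<l$. By (2), this voter's limiting margin of $c_i$ over $c_l$ is as follows.

- If $j<l$, it is $0$.
- If $j=l$, it is $1$ when $c_i\succ_\sigma c_l$, and $0$ otherwise.
- If $j>l$, it is at least $-1$.

Since $\tau$ agrees with every unanimous pair, some $\sigma\in R$ has $c_i\succ_\sigma c_l$. The limiting aggregate margin is therefore at least
$$(3T)^{-l}-T\sum_{j>l}(3T)^{-j}\ge\tfrac12(3T)^{-l}>0.$$
Fix a large $K$ and apply Lemma 2. ∎

**Proof of Theorem 1(a): sufficiency.** Let $z$ be as in the statement. The unanimous top sets are initial segments of any ranking in $R$, so they form a chain $S_1\subsetneq\dots\subsetneq S_{q-1}$. Put $S_0=\emptyset$ and $S_q=A$. The *blocks* $B_i=S_i\setminus S_{i-1}$ are unsplittable, since a split would give another unanimous top set.

Apply Lemma 3 repeatedly to each block. Choose $h$ so that, within a block, alternatives removed earlier have larger values and the last remaining alternative has the smallest. For $c\in A$, let $A_c$ consist of the alternatives $a$ in the block of $c$ with $h(a)\le h(c)$. Whenever $|A_c|\ge2$, the alternative $c$ is first within $A_c$ in some but not all rankings in $R$.

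Let $G=K^{2m(m+1)}$. For gaps $g\in[G,\infty)^{q-1}$, to be chosen in Step 2, define
$$x=y+\sum_{i<q}g_i\mathbf 1_{S_i}.$$
For $K\ge2$, we have $x_a-x_b\ge G/2$ whenever $a$ lies in an earlier block than $b$.

*Step 1: scores within blocks.* For each $c$ with $|A_c|\ge2$ and each $\sigma\in R$, let $t$ be the first member of $A_c$ in $\sigma$. Define the *probe* $(c,\sigma)$ to be the ideal voter $(\sigma,K^e)$ with
$$e=2m\,h(c)+2\rho_\sigma(t)+1.$$
Her true utility differences are at most $K^{e-2}\le G/K$. Together with (2), this shows that the following hold with probability tending to one as $K\to\infty$, uniformly in $g$.

- Pairs from different blocks follow the null ranking.
- Pairs within a block that contain some $a$ with $h(a)>h(c)$ follow the null ranking.
- A pair $\{c,a\}\subseteq A_c$ follows $\sigma$ if it contains $t$, and the null ranking otherwise.
- All remaining pairs follow $\sigma$.

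The null ranking depends only on the sign of $\epsilon$. Hence the probe's expected score vector converges, uniformly in $g$, to a vector $w^{c,\sigma}$ that does not depend on $g$.

We compare the limiting ranking with the null ranking, whose expected scores are zero. Each block occupies the same positions in both, so
$$w^{c,\sigma}\in W:=\{w\in\mathbb R^A: w(B_i)=0\text{ for all }i\}.$$
Each $a$ with $h(a)>h(c)$ has the same position in both, so $w^{c,\sigma}_a=0$.

In the null ranking, $c$ is first within $A_c$ when $\epsilon>0$ and last within $A_c$ when $\epsilon<0$. If $t=c$, the probe leaves the position of $c$ unchanged when $\epsilon>0$ and improves it when $\epsilon<0$. If $t\ne c$, she worsens it when $\epsilon>0$ and leaves it unchanged when $\epsilon<0$. Since $s$ is strictly decreasing, $w^{c,\sigma}_c>0$ in the first case and $w^{c,\sigma}_c<0$ in the second. By the choice of $h$, both cases occur as $\sigma$ ranges over $R$.

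It follows that *every $w\in W$ is a nonnegative combination of the vectors $w^{c,\sigma}$*. Indeed, for $w\ne0$, let $c$ maximize $h$ on the support of $w$. Its block has sum zero, so $|A_c|\ge2$. Subtracting a positive multiple of a suitable $w^{c,\sigma}$ clears coordinate $c$, stays in $W$, and leaves all coordinates with larger $h$ equal to zero. Induction on $h(c)$ completes the argument.

*Step 2: block totals.* Fix $\sigma_0\in R$ and let $\delta=\min_r\delta_r>0$. Choose $\theta>0$, independently of $K$, such that $\theta z(S_i)<\delta/4$ for all $i<q$. For each $K$, choose $\Lambda$ so large that
$$\Pr\Big[2G|\epsilon|<\Lambda\min_{a\ne b}|u^{\sigma_0}_a-u^{\sigma_0}_b|\Big]\ge\tfrac12.$$
Let $\zeta(g)$ be the expected score vector of the ideal voter $(\sigma_0,\Lambda)$, and put $F_i(g)=\zeta(g)(S_i)-\theta z(S_i)$. These functions are continuous, because ties have probability zero.

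Suppose $g_i=G$. Any $a\in B_i$ and $b\in B_{i+1}$ then satisfy $0<x_a-x_b\le2G$. With probability at least $1/4$, the noise $\epsilon$ is negative and the voter nevertheless ranks $a$ above $b$, contrary to the null ranking. Lemma 1 gives $\zeta(g)(S_i)\ge\delta/4$, so $F_i(g)>0$.

Suppose instead that $g_i=G'>G$. Every $a\in S_i$ and $b\notin S_i$ then satisfy $x_a-x_b\ge G'-G$. The voter can depart from the null ranking on such a pair only if $|\epsilon|(G'-G)\le\Lambda$. By Lemma 1, $\zeta(g)(S_i)\to0$ as $G'\to\infty$, uniformly in the other gaps. Since $z(S_i)>0$, we can fix $G'$ so that, for every $i$, $F_i(g)<0$ whenever $g_i=G'$.

The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map from a $d$-dimensional box to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component is positive on one face orthogonal to axis $i$ and negative on the opposite face. So some $g_K\in[G,G']^{q-1}$ has $F_i(g_K)=0$ for all $i$. Equivalently, $\zeta_K:=\zeta(g_K)$ satisfies $\theta z-\zeta_K\in W$. If $q=1$, there are no gaps to choose and this holds automatically.

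*Step 3: combining the voters.* The vectors $\zeta_K$ are bounded, so they converge to some $\zeta_\infty$ along a sequence $K\to\infty$. We have $\theta z-\zeta_\infty\in W$, and Step 1 gives
$$\theta z=\zeta_\infty+\sum_{c,\sigma}\mu_{c,\sigma}w^{c,\sigma},\qquad\mu_{c,\sigma}\ge0.$$
Use the gaps $g_K$. Give mass $1$ to the voter from Step 2 and mass $\mu_{c,\sigma}$ to each probe. Since the convergence in Step 1 is uniform in $g$, the aggregate expected score vector tends to $\theta z$ along the sequence. It therefore strictly decreases along $\tau$ for some fixed $K$, and Lemma 2 applies.

If $T=1$, all blocks are singletons and there are no probes. The voter from Step 2 then makes up the whole electorate. ∎

**Proof of Theorem 1(c).** Choose $r$ with $\delta_r\ne\delta_{m-r}$. Then $2r\ne m$ and $m\ge3$.

First suppose that the support of $X$ contains an open interval $I$, which by symmetry we may take to lie in $(0,\infty)$. Let $\Gamma\subset\mathbb R^2$ be the open cone of positive multiples of points of $I\times I$. Every nonempty open wedge in $\Gamma$ with apex $0$ has positive probability under $\epsilon=(\epsilon_1,\epsilon_2)$.

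Let $\Omega$ be the set of configurations $(p_a)_{a\in A}$ that form the vertices of a strictly convex $m$-gon and in which each line $p_ap_b$ has a normal vector in $\Gamma$. This set is open. It is nonempty, because it contains a rotation of the points $(j,\eta j^2)$, $1\le j\le m$, for small $\eta>0$. Let $\zeta_a(p)$ be the expected score of $a$ when the alternatives are ranked by $\epsilon\cdot p_a$. This function is continuous on $\Omega$.

We claim that for $a\ne b$, the open set $\{\zeta_a\ne\zeta_b\}$ is dense in $\Omega$. Take a configuration with $\zeta_a=\zeta_b$. The two vertices that lie $r$ steps from $p_a$ around the polygon are distinct, so one of them is $p_c$ with $c\ne b$. The line $p_ap_c$ has $r-1$ vertices on one side and $m-r-1$ on the other.

Slide $p_c$ slightly along the line $p_bp_c$. No comparison involving $b$ changes, so $\zeta_b$ is unchanged. Among the comparisons involving $a$, only the one with $c$ changes. Apart from a null set, $a$ falls below $c$ for $\epsilon$ in a thin open wedge $V$, and it rises above $c$ for $\epsilon\in-V$.

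The wedge is nonempty because $p_a,p_b,p_c$ are not collinear, and its directions are close to a normal of the original line $p_ap_c$. Thus one of $\pm V$ lies in $\Gamma$, and by symmetry both have the same probability $\omega>0$. The number of alternatives other than $c$ ranked above $a$ is $r-1$ on one wedge and $m-r-1$ on the other. Hence $\zeta_a$ changes by $\pm\omega(\delta_r-\delta_{m-r})\ne0$. This proves the claim.

A finite intersection of dense open sets is dense, so some configuration has pairwise distinct expected scores. Relabel its points so that these scores decrease along $\tau$. Use the two coordinate vectors $x^1,x^2$ as noise features, and give mass $P(\sigma)$ to each ideal voter $(\sigma,0)$. The points are not collinear, so $\mathbf 1,x^1,x^2$ are independent. Lemma 2 gives the result and the bound on $k$.

For general $X$, take $x^1,x^2$ from the construction for Gaussian noise. Use $N$ copies of $x^1/\sqrt N$ and $N$ copies of $x^2/\sqrt N$ as noise features. Ties have Gaussian probability zero, so by the central limit theorem the expected scores converge to the Gaussian ones. Fix a large $N$ and apply Lemma 2. ∎

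**Proof of Theorem 2.** Place the alternatives at the vertices $p_a=(\cos\phi_a,\sin\phi_a)$ of a regular $m$-gon, or at two antipodal points if $m=2$. Call a weight direction a *wall* if it makes two alternatives tie. The walls divide the circle into consecutive open arcs $C_1,\dots,C_N$, each inducing one ranking. Fix an angle $\theta_0$ that is not a wall, and let $\sigma$ be its ranking. For $|\gamma|<1$, let $Q_\gamma$ be the distribution over arcs given by the angular density $(1+\gamma\cos(\theta-\theta_0))/(2\pi)$.

Alternative $a$ is in position $r$ when the angular distance from $\theta$ to $\phi_a$ lies strictly between $(r-1)\pi/m$ and $r\pi/m$. Integrating, its expected score under $Q_\gamma$ is
$$\frac\gamma\pi\cos(\phi_a-\theta_0)\sum_{r=1}^{m-1}\delta_r\sin\frac{r\pi}m.$$
The sum is positive for every scoring rule. The margin of $a$ over $b$ is $(2\gamma/\pi)\cos(\psi_{ab}-\theta_0)$, where $\psi_{ab}$ is the direction of $p_a-p_b$. So for $\gamma>0$, all scoring rules and $\mathrm{Maj}$ return $\sigma$ on $Q_\gamma$ and $\bar\sigma$ on $Q_{-\gamma}$.

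We now build an instance with true profile $Q_\gamma$ whose noisy ranking distribution approaches $Q_{-\gamma}$. Put
$$t_j=\sum_{i\le j}\big(Q_\gamma(C_i)-Q_{-\gamma}(C_i)\big),$$
so that $t_0=t_N=0$. For $1\le j<N$, assign mass $2|t_j|$ to the wall between $C_j$ and $C_{j+1}$. Take this mass from $C_j$ if $t_j>0$ and from $C_{j+1}$ otherwise. For small $\gamma>0$ every arc has enough mass, since $t_j\to0$ as $\gamma\to0$ while the arc masses stay bounded away from zero.

Give the voters assigned to a wall the weights $Lw+L^{-1}w^\perp$. Here $w$ is the unit vector of the wall, and $w^\perp$ is the unit normal pointing toward the voters' own arc. Give every other voter $L$ times the unit vector at the midpoint of her arc. For large $L$, the true profile is $Q_\gamma$.

As $L\to\infty$, a midpoint voter stays in her arc with probability tending to one. A wall voter lands in each of the two adjacent arcs with probability tending to $1/2$, because $\epsilon\cdot w^\perp$ is symmetric and atomless. The noisy mass of $C_j$ therefore tends to
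$$Q_\gamma(C_j)-t_j+t_{j-1}=Q_{-\gamma}(C_j).$$

Up to an additive constant, every score vector is a nonzero nonnegative combination of the $m-1$ vectors $(1,\dots,1,0,\dots,0)$. Thus finitely many strict inequalities, for these vectors and for the pairwise margins, imply the conclusion for all the rules. They hold in expectation for some fixed $L$, and Hoeffding's inequality completes the proof. ∎

**Proof of Theorem 3.** We use the Berry–Esseen theorem in the following form. If independent summands are bounded in absolute value by $b$ and their sum has standard deviation $v>0$, then the distribution function of the standardized sum is uniformly within $O(b/v)$ of $\Phi$. Write $\sigma$ as $a_1\succ\dots\succ a_m$.

*Lower bound.* Use one feature that strictly decreases along $\sigma$. Give weight $\eta>0$ to $n-d$ voters and weight $-1/\eta$ to the rest. Only $\sigma$ and $\bar\sigma$ occur, so both rules return whichever has a strict majority. In particular, the true outcome is $\sigma$. As $\eta\to0$, the reversal probability tends to
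$$\Pr\big[\mathrm{Bin}(n-d,\tfrac12)+d>\tfrac n2\big]=\Phi\big(d/\sqrt{n-d}\big)+O(n^{-1/2}).\tag{3}$$
This is at least $\Phi(d/\sqrt n)-O(n^{-1/2})$.

*Upper bound.* We may assume $d\le n^{2/3}$, since otherwise $\Phi(d/\sqrt n)=1-O(n^{-1/3})$. We will use that $\Phi(t(1+\xi))\le\Phi(t)+O(\xi)$ uniformly in $t,\xi\ge0$. Fix $n-d$ voters with true ranking $\sigma$ and call them *loyal*. A loyal voter reverses any given pair with probability at most $1/2$. So (3) is an upper bound for $\mathrm{Maj}$, which settles that case.

For Borda, apply Lemma 1 to $\{a_1\}$ and to $A\setminus\{a_m\}$. It shows that a loyal voter gives $a_m$ no more points than $a_1$ in expectation. Any other voter gives $a_m$ at most $m-1$ more points than $a_1$. By telescoping, there is $j<m$ such that the expected total lead $\mu$ of $a_{j+1}$ over $a_j$ is at most $d$. Let $D_i$ be voter $i$'s contribution to this lead. Reversal requires $\sum_iD_i>0$. If $\mu\le-n/4$, Hoeffding's inequality makes this exponentially unlikely, so assume $\mu>-n/4$.

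For a loyal voter, $\Pr[D_i\le-1]\ge1/2$. A mean and a median differ by at most one standard deviation, so $\mathrm{sd}(D_i)\ge1+\mathbb E D_i$. Summing over the loyal voters gives
$$\sum_i\mathrm{sd}(D_i)\ge(n-d)+\mu-d(m-1)=n-md+\mu.$$
By Cauchy–Schwarz, the standard deviation $v$ of $\sum_iD_i$ satisfies $v\ge(n-md+\mu)/\sqrt n\ge\sqrt n/2$ for large $n$. Also $\mu/v\le d\sqrt n/(n-md)$. This is immediate if $\mu\le0$, and otherwise it follows from $\mu\le d$ and the bound on $v$. Berry–Esseen now gives
$$\Pr\Big[\sum_iD_i>0\Big]\le\Phi\Big(\frac{d\sqrt n}{n-md}\Big)+O(n^{-1/2})\le\Phi(d/\sqrt n)+O(n^{-1/3}).$$

The final statement of the theorem follows from $1-\Phi(t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$. ∎
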